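# Online Portfolio Hedging with Horizon-Free Regret in the Calmar Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedging strategies are commonly ranked by the Calmar ratio, which is profit divided by maximum drawdown, yet the algorithms that merge them come with guarantees on cumulative loss. In this paper we study regret in the ratio itself. We assume that one-step gains lie in $[-1,1]$ and that the learner may hedge fully, and we add $3/2$ to each expert's drawdown $D$. We construct a learner whose drawdown stays below 1 and whose Calmar ratio trails that of each of $N$ experts by at most $\ln N+\ln\ln N+O(\ln\ln(D+3))$. The bound holds at all times, needs no knowledge of $D$, and depends neither on the horizon nor on the size of the ratio. A series test determines, up to an additive constant, exactly how the regret must grow with $D$ when $N\ge2$. Against the best constant mixture of experts, with ratio $C$, we obtain regret $(N-1)\ln C$ plus terms that depend mainly on the drawdowns. The terms $\ln N+\ln\ln N$ and $(N-1)\ln C$ cannot be improved in the worst case by learners whose cumulative loss never exceeds 1.

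**Keywords:** Prediction with Expert Advice, Online Learning, Calmar Ratio, Maximum Drawdown, Risk Management, Hedging

## 1. Introduction

A market maker inherits a position from its clients and must repeatedly decide how much of it to offset. The outcome is a path of Profit and Loss (*PnL*). The largest fall of this path from an earlier peak is its *maximum drawdown*, and the final PnL divided by the maximum drawdown is its *Calmar ratio* (Young, 1991).

Al-baghdadi et al. (2022) merge a pool of hedging strategies with the Weak Aggregating Algorithm (WAA) of Kalnishkan and Vyugin (2008) and with a discounted variant (WAAd). Their theorems bound cumulative loss, while their experiments are scored by the Calmar ratio. This suggests a question. *Can a learner be guaranteed nearly the Calmar ratio of the best expert?*

Earlier work gives little reason to expect so. Even-Dar et al. (2006) showed that no-regret learning is impossible for the Sharpe ratio and the mean-variance criterion in the standard experts setting. Kapralov and Panigrahy (2011) keep the loss measured from the start of the game close to zero, but a drawdown is measured from a peak. Daniely and Mansour (2019) bound the regret on every interval. With the full hedge in the pool this gives a drawdown of order $\sqrt{T\ln(NT)}$, which is too large to approximate the ratio of an expert with bounded drawdown. Work on drawdown constraints (Grossman and Zhou, 1993; Cherny and Obłój, 2013; Hsieh, 2026) enforces a given limit and optimises an expectation under a model of returns. We know of no previous regret bound for the Calmar ratio.

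In this paper we show that, for bounded gains and a regularised ratio, the answer is yes. Moreover, the regret behaves like that of the Aggregating Algorithm for mixable losses (Vovk, 1998), in that it does not accumulate with time. Let $r(n,k)$ be the regret allowed against expert $n$ when its regularised drawdown is at most $2^k$. For $N\ge2$, we prove that $r$ can be attained up to an additive constant if and only if

$$\sum_{n,k} r(n,k)\,e^{-r(n,k)}<\infty .$$

We also compete with constant mixtures of experts. Diversification can give a mixture a much higher ratio than any of its components.

Several ingredients are classical. The process $e^{M/\theta}(1-d/\theta)$, where $M$ is the running maximum and $d$ the current drawdown, is a martingale of Azéma and Yor (1979). It reflects the exponential law of the height that Brownian motion reaches before a given drawdown (Taylor, 1975; Lehoczky, 1977). Carraro et al. (2012) showed how to invert such transforms. Mixing over an unknown parameter follows Robbins (1970), and locking in part of a running maximum follows Dawid et al. (2011). Our treatment of mixtures uses the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999).

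Our main new step is to apply the mixture on both sides. We mix over the unknown drawdown of each expert, and we then invert a second mixture taken over the learner's *own* drawdown. The first mixture costs the logarithm of the expert's ratio, and the second cancels this cost.

## 2. Hedging Framework

A hedging decision is a number $\gamma\in[-1,0]$, where $-1$ offsets the whole client position and $0$ offsets none of it. We choose the unit of money so that the client PnL on one step lies in $[-1,1]$. There are no transaction costs.

**Protocol 1** Hedging with Expert Advice

> **for** $t=1,2,\ldots$ **do**
> - experts $\mathcal E_n$ announce $\gamma^n_t\in[-1,0]$, $n=1,\ldots,N$
> - learner $\mathcal L$ announces $\gamma_t\in[-1,0]$
> - nature announces the client PnL $X_t\in[-1,1]$
> - $\mathcal E_n$ gains $g_t^n=(1+\gamma^n_t)X_t$ and $\mathcal L$ gains $(1+\gamma_t)X_t$
>
> **end**

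Our learner chooses weights $w^n_t\ge0$ with $\sum_n w_t^n\le1$ and gives the remaining weight to the full hedge. It thus gains $\sum_n w^n_tg^n_t$. The upper bounds hold for arbitrary gain vectors in $[-1,1]^N$, so they also cover experts who trade different assets. The lower bounds hold in Protocol 1 itself, whether or not the learner's decisions have this form.

For any strategy let $P_t$ be its cumulative gain, with $P_0=0$, and put

$$M_t=\max_{s\le t}P_s,\qquad d_t=M_t-P_t,\qquad D_t=\max_{s\le t}d_s .$$

Thus $D_t\ge0$ is the maximum drawdown. An expert is scored by

$$C_t=P_t/H_t,\qquad\text{where } H_t=D_t+3/2 .$$

A superscript $n$ attaches these quantities to $\mathcal E_n$. The learner is scored by

$$\mathrm{Cal}_t(\mathcal L)=P_t/\Delta_t,\qquad\text{where }\Delta_t=\max(D_t,1/2).$$

**Remark 1** *Some regularisation of the experts' ratio is needed, since a single gain with no loss makes $P/D$ infinite. Ours changes a positive ratio by the factor $D/(D+3/2)$. The floor $1/2$ works against the learner: when its PnL is non-negative, its true ratio $P/D$ is at least $\mathrm{Cal}$. The floor prevents it from obtaining a large score with negligible stakes.*

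**Remark 2** *Bounds on cumulative loss do not control the ratio. Let $\mathcal E_1$ always hedge fully and $\mathcal E_2$ never hedge. Let $X_t$ alternate $+1,-1$ for $2m$ steps and then equal $+1$ for $m$ steps. At the end $C^2=2m/5$. Run the WAA on the negated gains, with equal initial weights and learning rate $\eta/\sqrt t$. In the first phase it gives $\mathcal E_2$ weight $1/2$ before each gain and weight $1/(1+e^{-\eta/\sqrt t})$ before each loss. Its drawdown is therefore $\Omega(\sqrt m)$ and its ratio is $O(\sqrt m)$. The WAAd with fixed rate $\eta$ and discount factor $\alpha$ uses weight at most $1/2$ before each gain and at least $1/(1+e^{-\eta\alpha/2})$ before each loss. Its drawdown is $\Omega(m)$ and its ratio is $O(1)$.*

Throughout, $\gtrsim$, $\lesssim$ and $O(1)$ hide absolute constants unless a subscript says otherwise. We write

$$\varphi_j(x)=e^x/(1+x)^j,\qquad x\ge0,\quad j=1,2 .$$

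## 3. Calmar Aggregating Algorithm

In this section we turn the Calmar ratios of the experts into virtual capital, add up the capital, and turn the sum back into a Calmar ratio. The proofs are in Appendix A.

### 3.1. Virtual Accounts

An *account* starts with capital $W_0\in[0,1]$. On step $t$ it chooses stakes $s^n_t\ge0$ from the past gains, and its capital becomes

$$W_t=W_{t-1}+\sum_n s^n_tg^n_t .$$

We require $W_t\ge0$ for all sequences of gain vectors in $[-1,1]^N$. A combination of accounts with non-negative weights of total at most 1 is again an account.

Fix an expert, or a constant mixture of experts, and a number $y\ge3/2$. Put

$$\theta=y-1/2,\qquad A_t=\prod_{s=1}^{t}\left(1+\frac{M_s-M_{s-1}}{\theta}\right).$$

Let $W^y$ start with capital 1. On step $t$ it stakes $A_{t-1}/\theta$ on this strategy if $H_{t-1}\le y$, and nothing otherwise. For $k=1,2,\ldots$ put

$$W^{(k)}=\frac12\int_{\max(3/2,\,2^{k-1})}^{2^{k+1}}W^y\,\frac{dy}{y}.$$

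The total weight in this integral is at most $\ln 2<1$.

**Lemma 3** *(a) $W^y$ is an account. If $H_t\le y$, then $W^y_t\ge e^{M_t/y}(1-d_t/\theta)$.*

*(b) Let $2^{k-1}<h\le2^k$ and $c\ge0$. If $H_t\le h$ and $M_t\ge ch$, then $W^{(k)}_t\gtrsim\varphi_2(c)$. If also $d_t\le h/3$, then $W_t^{(k)}\gtrsim\varphi_1(c)$.*

### 3.2. From Capital to the Calmar Ratio

Algorithm 1 copies the stakes of an account and rescales them. The quantities $M$ and $\Delta$ in it are the learner's own. We call it the Calmar Aggregating Algorithm (CAA).

**Algorithm 1** Calmar Aggregating Algorithm

> **Parameter:** an account $W$ with stakes $s^n_t$
>
> **for** $t=1,2,\ldots$ **do**
> - let $b_{t-1}=\ln\max(1,W_0,\ldots,W_{t-1})$
> - let $S_{t-1}=\int_1^{1/\Delta_{t-1}}v\,e^{vM_{t-1}}\,dv$
> - set $w^n_t=\left(1+\dfrac1{1+\lfloor b_{t-1}\rfloor}\right)\dfrac{s^n_t}{3S_{t-1}}$ for $n=1,\ldots,N$
> - output $\gamma_t=-1+\sum_n w^n_t(1+\gamma^n_t)$
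> - read the gains and update $W$, $M$ and $\Delta$
>
> **end**

**Lemma 4** *The CAA is well defined, its weights satisfy $\sum_n w^n_t<1$, and its maximum drawdown is always less than 1. Suppose that $\sigma\le T$, $c\ge0$ and $\lambda\ge1$ satisfy*

$$W_\sigma\ge e^{-\lambda}\varphi_1(c),\qquad W_t\ge e^{-\lambda}\varphi_2(c)\quad\text{for }\sigma\le t\le T. \tag{1}$$

*Then $\mathrm{Cal}_T(\mathcal L)\ge c-\lambda-\ln\lambda-O(1)$.*

The CAA runs at a drawdown below the largest possible one-step loss, and so needs no leverage. Multiplying its weights by a constant multiplies PnL and drawdown alike, although a constant above 1 may require leverage.

### 3.3. Competing with the Best Expert

A *regret schedule* is a function $r(n,k)\ge1$, defined for $n=1,\ldots,N$ and $k=1,2,\ldots$, that is non-decreasing in $k$. A learner *attains* $r$ if, on every play,

$$\mathrm{Cal}_T(\mathcal L)\ge C^n_T-r(n,k)\qquad\text{for all }T,n,k\text{ with }H^n_T\le2^k .$$

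**Theorem 5** *There is an absolute constant $A$ with the following property. Let $r$ be a regret schedule with*

$$\sum_{n,k}r(n,k)\,e^{-r(n,k)}\le1 ,$$

*and let $W^{n,(k)}$ be the account $W^{(k)}$ built on $\mathcal E_n$. Then the CAA applied to*

$$W=\sum_{n,k}r(n,k)\,e^{-r(n,k)}\,W^{n,(k)}$$

*attains $r+A$.*

**Corollary 6** *For every $\varepsilon>0$ there is a learner with drawdown below 1 such that, for all $T$ and $n$,*

$$\mathrm{Cal}_T(\mathcal L)\ge C^n_T-\ln(Nk)-\ln\ln(3Nk)-(1+\varepsilon)\ln\ln(3k)-O_\varepsilon(1), \tag{2}$$

*where $k=\lceil\log_2H^n_T\rceil$.*

### 3.4. Competing with the Best Mixture

For a probability vector $u$, the *constant mixture* $u$ gains $\sum_n u_ng^n_t$ on step $t$. We write $C_T(u)$ and $H_T(u)$ for its ratio and its regularised drawdown. The factor by which it reduces drawdown is

$$\kappa_T(u)=\max_n H^n_T\big/H_T(u)\ge1 .$$

**Theorem 7** *There is a learner with drawdown below 1 such that, for all $T$ and all $u$ with $C_T(u)\ge1$,*

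$$\mathrm{Cal}_T(\mathcal L)\ge C_T(u)-\Lambda-\ln\Lambda-O(1),$$

*where*

$$\Lambda=(N-1)\ln\big(4\kappa_T(u)(C_T(u)+1)\big)+2\ln\big(\lceil\log_2H_T(u)\rceil+2\big).$$

## 4. Lower Bounds

We now show that the series in Theorem 5 and the leading term in Theorem 7 are necessary. The proofs are in Appendix B.

**Theorem 8** *Suppose that a learner attains a regret schedule $r$ in Protocol 1.*

*(a) If its PnL never falls below $-1$, then*

$$\sum_{(n,k):\ r(n,k)+2\le2^{k-4}}r(n,k)\,e^{-r(n,k)}\le84e^2 .$$

*(b) If $N\ge2$, then $\sum_{n,k}r(n,k)\,e^{-r(n,k)}<\infty$, with no assumption on the learner's PnL.*

The restriction in (a) omits small drawdowns, where the constant $3/2$ materially lowers the expert's score. Part (b) fails for $N=1$, since the learner can copy the only expert.

**Corollary 9** *Let $N\ge2$ and let $r$ be a regret schedule.*

*(a) The schedule $r+a$ is attainable for some constant $a\ge0$ if and only if $\sum_{n,k}r(n,k)e^{-r(n,k)}<\infty$. In particular, no learner satisfies (2) with $\varepsilon=0$, whatever the additive constant.*

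*(b) Suppose that $r(n,k)=r_k$ does not depend on $n$ and is attained by a learner whose PnL never falls below $-1$. Then $r_k\ge\ln N+\ln\ln N-O(1)$ whenever $2^k\ge80\ln N$.*

**Theorem 10** *Let $N\ge2$ and consider a learner in Protocol 1 whose PnL never falls below $-1$. There are plays, times $T$ and mixtures $u$, with $C=C_T(u)$ arbitrarily large, such that $\kappa_T(u)\le2N$, $H_T(u)\le5N(C+1)$ and*

$$\mathrm{Cal}_T(\mathcal L)\le C-(N-1)\ln C+O_N(1).$$

On plays with these bounds on $\kappa_T(u)$ and $H_T(u)$, Theorem 7 gives regret at most $(N-1)\ln C+O_N(\ln\ln C)$. The coefficient $N-1$ is therefore exact.

## 5. Conclusion

With bounded gains and access to a full hedge, the regularised Calmar ratio can be learned with regret that does not depend on the horizon. Against a finite pool the regret does not depend on the size of the ratio either, and a series test describes its growth with the expert's drawdown. Against constant mixtures it grows as $(N-1)\ln C$.

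We have not optimised the absolute constants or the regulariser $3/2$, and we have not tested the CAA on market data. Transaction costs are the most important omission, since the algorithm changes its stakes whenever an expert reaches a new peak.

## Appendix A. Proofs of the Upper Bounds

For $x\ge0$ and $j=1,2$ we will use

$$\varphi_j(x)\lesssim\int_{1/2}^1e^{xs}(1-s)^{j-1}\,ds\le\int_0^1e^{xs}(1-s)^{j-1}\,ds\lesssim\varphi_j(x). \tag{3}$$

To check this, substitute $z=1-s$. For the first inequality keep only $z\le1/(2+2x)$. For the last use $e^{-xz}\le e^{1-(1+x)z}$ and integrate over all $z\ge0$.

We also note that a gain $g$ on step $t$ satisfies

$$d_{t-1}-g=d_t-(M_t-M_{t-1}), \tag{4}$$

and that at least one of $d_t$ and $M_t-M_{t-1}$ is zero.

**Proof** [of Lemma 3]

(a) We show by induction that $W^y_t=A_t(1-d_t/\theta)$ whenever $H_{t-1}\le y$. The identity holds at time 0, and by (4)

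$$A_{t-1}\left(1-\frac{d_{t-1}}\theta\right)+\frac{A_{t-1}}\theta g=A_{t-1}\left(1-\frac{d_t}{\theta}+\frac{M_t-M_{t-1}}\theta\right)=A_t\left(1-\frac{d_t}\theta\right).$$

If $H_{t-1}\le y$, then $d_{t-1}\le\theta-1$, so $d_t\le\theta$ and $W_t^y\ge0$. Once $H$ exceeds $y$ the capital is frozen. Hence $W^y$ is an account.

The increments of $M$ lie in $[0,1]$, and $1+x/\theta\ge(1+1/\theta)^x$ on that interval. Since $\ln(1+1/\theta)\ge1/(\theta+1/2)$, we obtain $A_t\ge e^{M_t/y}$.

(b) Keep only $y=h/s$ with $s\in[1/2,1]$ in the integral defining $W^{(k)}$. The measure $dy/y$ becomes $ds/s\ge ds$, and $e^{M_t/y}\ge e^{cs}$. We also have

$$d_t/\theta\le(d_t+1/2)/y\le h/y=s .$$

Thus $W^{(k)}_t\ge\frac12\int_{1/2}^1e^{cs}(1-s)\,ds$.

If $d_t\le h/3$, then $\theta\ge h-1/2\ge2h/3$ gives $1-d_t/\theta\ge1/2$. In that case $W^{(k)}_t\ge\frac14\int_{1/2}^1e^{cs}\,ds$. Both claims now follow from (3). ■

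**Proof** [of Lemma 4]

In this proof $M,d,D,\Delta$ refer to the learner.

*Step 1: locking in capital.* For $j\ge1$ let $Z^j$ be $W$ frozen at the first time it reaches $e^j$. Put

$$V_t=\frac13\left(1+W_t+\sum_{j\ge1}\frac{Z^j_t}{j(j+1)}\right).$$

Then $V_0\le1$ and $V_t\ge1/3$. If $b_t\ge1$, the term with $j=\lfloor b_t\rfloor$ is at least $e^{b_t-1}/(1+b_t)^2$. Therefore, for every $t$,

$$V_t\gtrsim W_t\qquad\text{and}\qquad V_t\gtrsim\varphi_2(b_t). \tag{5}$$

The copies still active on step $t$ have total weight $1/(1+\lfloor b_{t-1}\rfloor)$. So if $g$ is the learner's gain on that step, the definition of $w_t^n$ gives

$$V_t-V_{t-1}=S_{t-1}\,g .$$

*Step 2: the learner's potential.* Define

$$f_t(v)=e^{vM_t}(1-vd_t)\,\mathbf 1\{vD_t<1\},\qquad U_t=\int_1^2f_t(v)\,dv .$$

Then $U_0=1$. If $vD_{t-1}\ge1$, both $f_{t-1}(v)$ and $f_t(v)$ vanish. Otherwise $f_t(v)=e^{vM_t}\max(0,1-vd_t)$, and (4) together with $e^x\ge1+x$ gives

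$$f_t(v)\ge e^{vM_{t-1}}\big(1-v(d_{t-1}-g)\big)=f_{t-1}(v)+v\,e^{vM_{t-1}}g .$$

Integration yields $U_t-U_{t-1}\ge S_{t-1}g$. By induction,

$$U_t\ge V_t\ge1/3 . \tag{6}$$

Since $U_t>0$, we have $D_t<1$. Hence $S_t>0$, and the next step of the algorithm is defined.

This argument applies to every gain vector in $[-1,1]^N$, and the weights are chosen before the gains. If all experts lost 1 on step $t$, the learner would lose $\sum_nw^n_t$. This sum is therefore less than 1.

*Step 3: reading off the ratio.* Put $a_t=M_t/\Delta_t$. Substituting $s=v\Delta_t$ gives

$$U_t=\frac1{\Delta_t}\int_{\Delta_t}^1e^{a_ts}\left(1-\frac{s\,d_t}{\Delta_t}\right)ds .$$

By (3), $U_t\lesssim\varphi_1(a_t)$ at all times, and $U_t\lesssim\varphi_2(a_t)$ when $d_t=\Delta_t$.

Let $\tau$ be the last time up to $T$ at which $\Delta$ increased, with $\tau=0$ if there is none. Put $a=a_{\max(\sigma,\tau)}$. Since $\Delta$ is constant from time $\tau$ to time $T$,

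$$\mathrm{Cal}_T(\mathcal L)\ge a_T-1\ge a-1 .$$

We may therefore assume $a\le c$. We claim that

$$a\ge c-\lambda-\ln(1+c)-O(1), \tag{7}$$

$$a\ge c-\lambda-2\ln\frac{1+c}{1+a}-O(1). \tag{8}$$

Suppose first that $\tau\le\sigma$. Then (1), (5) and (6) at time $\sigma$ give $\varphi_1(a)\gtrsim e^{-\lambda}\varphi_1(c)$. This implies both (7) and (8).

Suppose next that $\tau>\sigma$. Then $d_\tau=\Delta_\tau$, so $\varphi_2(a)\gtrsim V_\tau$. The first part of (5) gives $\varphi_2(a)\gtrsim e^{-\lambda}\varphi_2(c)$, which is (8). The second part gives $\varphi_2(a)\gtrsim\varphi_2(b_\tau)$. The function $\ln\varphi_2$ is bounded on $[0,2]$ and has derivative at least $1/3$ beyond 2, so $a\ge b_\tau-O(1)$. As $b_\tau\ge\ln W_\sigma$, inequality (7) follows from (1).

If $c\le4\lambda$, then (7) proves the lemma. If $c>4\lambda$, then (7) gives $a\ge c/4-O(1)$. Together with $a\ge0$ this yields $1+a\gtrsim1+c$, and (8) becomes $a\ge c-\lambda-O(1)$. ■

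**Proof** [of Theorem 5]

Fix $T$ and $n$. Put $h=H^n_T$ and $c=M^n_T/h\ge C^n_T$. Since $r$ is non-decreasing in $k$, it suffices to treat $k=\lceil\log_2h\rceil$. Write $r$ for $r(n,k)$.

Let $\sigma$ be the last time up to $T$ with $d^n_\sigma=0$. For $\sigma\le t\le T$ we have $M^n_t=ch$ and $H^n_t\le h$. Lemma 3(b) therefore gives (1) with $\lambda=r-\ln r+O(1)$, where we take the constant to be non-negative so that $\lambda\ge1$. Then $\lambda+\ln\lambda\le r+O(1)$, and Lemma 4 completes the proof. ■

**Proof** [of Corollary 6]

Take $r=\ln(Nk)+\ln\ln(3Nk)+(1+\varepsilon)\ln\ln(3k)+a$ with $a\ge1$. Then

$$re^{-r}\le\frac{O_\varepsilon(1)\,(1+a)e^{-a}}{Nk\ln^{1+\varepsilon}(3k)} .$$

The sum over $n$ and $k$ is at most 1 once $a$ is large enough in terms of $\varepsilon$. ■

**Proof** [of Theorem 7]

Let $\mu$ be the uniform probability measure on the simplex, and let $W^{u,(k)}$ be the account $W^{(k)}$ built on the mixture $u$. Apply the CAA to

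$$W=\sum_{k\ge1}\frac1{k(k+1)}\int W^{u,(k)}\,\mu(du).$$

Fix $T$ and $u$, and write $C,H,\kappa$ for $C_T(u),H_T(u),\kappa_T(u)$. Put

$$\epsilon=\frac1{4\kappa(C+1)},\qquad h=(1+\epsilon\kappa)H .$$

Let $\sigma$ be the last time up to $T$ with $d_\sigma(u)=0$. Consider the mixtures $u'=(1-\epsilon)u+\epsilon v$, where $v$ ranges over the simplex. They form a set of $\mu$-measure $\epsilon^{N-1}$.

Both $d_t$ and $D_t$ are maxima of linear functions of the mixture, and so are convex in it. Consequently

$$H_T(u')\le h,\qquad d_\sigma(u')\le\epsilon\kappa H\le h/3 .$$

We also have $P_\sigma(u)\ge CH$ and $P_\sigma(v)\ge-\kappa H$. Hence, for $t\ge\sigma$,

$$M_t(u')\ge P_\sigma(u')\ge\big((1-\epsilon)C-\epsilon\kappa\big)H\ge(C-1/2)H\ge(C-1)h .$$

Finally, $\lceil\log_2h\rceil\le\lceil\log_2H\rceil+1$. Applying Lemma 3(b) to each $u'$ gives (1) with $c=C-1$ and $\lambda=\Lambda+O(1)$. Lemma 4 completes the proof. ■

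## Appendix B. Proofs of the Lower Bounds

We use Ville's inequality (Ville, 1939): a non-negative martingale started at $z$ ever reaches $x>0$ with probability at most $z/x$.

Let $1/\delta$ be a positive integer. In a *trial* of $\mathcal E_n$, this expert does not hedge, all other experts hedge fully, and the $X_t$ are independent and uniform on $\{-\delta,\delta\}$. During trials the PnL of any learner is a martingale with increments at most $\delta$ in absolute value.

A trial has a target $C\ge1$ and an integer scale $K\ge8C$. It ends in *success* as soon as the expert has

$$d=0,\qquad H\le2K,\qquad P\ge C\max(H,K).$$

It ends in *failure* as soon as $d=2K$. It ends almost surely.

**Lemma 11** *Suppose that a trial starts with $D\le K/2$ and with $d$ a multiple of $\delta$. Then it ends with $D\le2K$, and it succeeds with conditional probability at least $Ce^{-C}/60$.*

**Proof** The first claim is immediate. For the second, imagine that the walk continues for ever. It returns to its maximum before $d$ reaches $K-2$ with probability at least $1-(K/2)/(K-2)\ge1/3$. Condition on this event.

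After the return, let $Y_l$ be the largest drawdown between the $(l-1)$-th and the $l$-th increase of the maximum. The $Y_l$ are independent. By the gambler's ruin formula, $\Pr(Y_l\ge y)=\delta/(y+\delta)$ for multiples $y\ge0$ of $\delta$. In particular, $\Pr(Y_l>y)\le\delta/y$ for all $y>0$.

Put $h_i=K(1+i/C)$ and $m_i=\lceil Ch_i/\delta\rceil$. For $i=0,\ldots,\lfloor C\rfloor$ define

$$F_i=\{Y_l\le h_i-3/2\text{ for all }l\le m_i\},$$

$$G_i=\{Y_l\ge2K\text{ for some }m_i<l\le m_{i+1}\}.$$

On $F_i$ the trial succeeds, because after $m_i$ increases we have $d=0$, $P\ge Ch_i$ and $\max(H,K)\le h_i\le2K$.

Using $1-x\ge e^{-x/(1-x)}$ and $h_i\ge8C$, we get

$$\Pr(F_i)\ge\exp\left(-\frac{Ch_i+1}{h_i-5/2}\right)\ge e^{-C-1}.$$

Since $m_{i+1}-m_i\ge K/(2\delta)$ and $\Pr(Y_l\ge2K)\ge\delta/(3K)$, we get

$$\Pr(G_i)\ge1-e^{-1/6}\ge1/7 .$$

The events $F_i$ and $G_i$ are independent. The events $F_i\cap G_i$ are pairwise disjoint, because each places the first $l$ with $Y_l\ge2K$ in a different block. There are at least $C$ of them. The success probability is thus at least $Ce^{-C-1}/21\ge Ce^{-C}/60$. ■

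**Proof** [of Theorem 8]

(a) Take a finite set of pairs $(n,k)$ with $r(n,k)+2\le2^{k-4}$ in which all $k$ have the same parity. Go through the pairs in order of increasing $k$. For each pair run a trial of $\mathcal E_n$ with

$$\delta=1,\qquad K=2^{k-1},\qquad C_{n,k}=r(n,k)+2 .$$

Successive scales of the same expert differ by a factor of at least 4, so Lemma 11 applies to every trial.

At a success, $H^n\le2^k$ and $C^n\ge r(n,k)+2$. The learner must then have $\mathrm{Cal}\ge2$, and hence PnL at least 1. Its PnL plus 1 is a non-negative martingale started at 1, so this happens with probability at most $1/2$. Therefore

$$\frac12\le\Pr(\text{no success})\le\exp\left(-\frac1{60}\sum C_{n,k}\,e^{-C_{n,k}}\right).$$

The sum is thus at most $60\ln2<42$. Take the supremum over finite sets, add the two parities, and use $re^{-r}\le e^2(r+2)e^{-(r+2)}$.

(b) First let $\mathcal E_1$ gain 1 on every step, with the other experts fully hedged, until $C^1>r(1,1)$. From then on $\mathcal E_1$ hedges fully. It keeps its score and has $H^1=3/2\le2$. So the learner's PnL must be positive at this moment and on every continuation. Let $p>0$ be its value at this moment.

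Now repeat the argument of (a) for the experts $n\ge2$, with targets $C_{n,k}=r(n,k)+4p$, using the pairs for which $C_{n,k}\le2^{k-4}$. A success forces the learner's PnL to reach $2p$, which has probability at most $1/2$. So $\sum re^{-r}$ over these pairs is finite.

The remaining pairs have $r(n,k)>2^{k-4}-4p$. Their sum is also finite, since $xe^{-x}$ decreases for $x\ge1$. Exchanging the roles of $\mathcal E_1$ and $\mathcal E_2$ covers $n=1$. ■

**Proof** [of Corollary 9]

(a) For $r\ge1$ and $a\ge0$,

$$e^{-a}\,re^{-r}\le(r+a)e^{-r-a}\le(1+a)e^{-a}\,re^{-r}.$$

The equivalence now follows from Theorems 5 and 8(b). For the schedule in (2) with $\varepsilon=0$, the terms of the series have order $1/(k\ln k)$, and the series diverges.

(b) If $r_k+2\le2^{k-4}$, Theorem 8(a) gives $Nr_ke^{-r_k}\le84e^2$. Hence $r_k\ge\ln N+\ln r_k-O(1)$, and the claim follows because $r_k\ge1$. Otherwise $r_k>5\ln N-2$, which also suffices. ■

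For mixtures we need a sharp bound on the ratio that a learner can reach in a fair game.

**Lemma 12** *Let $c\ge2$. Let $P$ be a martingale with $P_0=0$, $P_t\ge-1$, and increments at most $\delta\le1/c$ in absolute value. Then*

$$\Pr\big(P_t\ge c\,\Delta_t\text{ for some }t\big)\le2(c+1)e^{6-c}.$$

**Proof** Put $\theta_j=\frac12(1+1/c)^j$ for $j\ge0$. If the event occurs, then for some $j$ the process reaches $c\theta_j$ while its maximum drawdown is below $\theta_{j+1}$.

Fix $j$. By Ville's inequality, $P$ reaches $\theta_j$ with probability at most $1/\theta_j$. When it first does so, its value is at most $\theta_j+\delta$. At that time start the account $W^y$ on the subsequent increments of $P/\delta$, with $y=\theta_{j+1}/\delta+3/2$. This account is a non-negative martingale started at 1.

Suppose that $P$ goes on to reach $c\theta_j$ with maximum drawdown below $\theta_{j+1}$. At the first such time it is at its maximum, so Lemma 3(a) gives

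$$\ln W^y\ge\frac{(c-1)\theta_j-\delta}{\theta_{j+1}+3\delta/2}\ge\frac{c-2}{1+4/c}\ge c-6 .$$

This has conditional probability at most $e^{6-c}$. It remains to note that $\sum_j1/\theta_j=2(c+1)$. ■

**Proof** [of Theorem 10]

Choose a constant $A_N$ with $e^{A_N}>2e^6(60N)^N$. Let $x$ be large and put

$$c=x-(N-1)\ln x+A_N,\qquad \delta=1/\lceil c\rceil,\qquad K=\lceil2Nx\rceil .$$

For large $x$ we have $x\ge N$ and $2\le c\le x-1$. Also $K\ge8x/N$, because $N\ge2$.

Run one trial of each expert in turn, with target $x/N$ and scale $K$, and let $T$ be the time at which the last trial ends. By Lemma 11, all $N$ trials succeed with probability at least

$$\left(\frac{x}{60N}\right)^Ne^{-x}>2(c+1)e^{6-c}.$$

By Lemma 12, there is a play on which all trials succeed and $\mathrm{Cal}_T(\mathcal L)<c$.

On this play put $h_n=\max(H^n_T,K)\in[K,2K]$ and $u_n=\rho/h_n$, where $\rho$ is chosen so that $\sum_nu_n=1$. Then $\rho\ge K/N\ge2x$ and $u_n\ge1/(2N)$.

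The experts move one after another, and each finishes at its maximum. Therefore

$$D_T(u)=\max_nu_nD^n_T\le\rho,\qquad P_T(u)\ge\sum_nu_n\frac xNh_n=x\rho .$$

It follows that

$$C=C_T(u)\ge\frac{x\rho}{\rho+3/2}\ge x-1 .$$

The formula for $D_T(u)$ also gives $\kappa_T(u)\le2N$, and $H_T(u)\le2K\le5N(C+1)$.

Finally, $z-(N-1)\ln z$ increases for $z\ge N$, and $x\le C+1$. Hence

$$\mathrm{Cal}_T(\mathcal L)<x-(N-1)\ln x+A_N\le C-(N-1)\ln C+A_N+1 .\qquad■$$
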